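# Linear convergence of the preconditioned primal-dual algorithm on randomly tilted convex problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Pock and Chambolle proved that their preconditioned primal-dual algorithm converges on finite-dimensional convex saddle-point problems that have a solution. No linear rate holds on this whole class. We show that a Gaussian perturbation of both linear terms makes the unmodified algorithm linearly convergent, with an explicit global rate. Let $\theta>1/2$ and $\|\Sigma^{1/2}K\mathrm T^{1/2}\|^2<4/(1+2\theta)$, and let the domains be bounded. Then, with probability $1-\delta$, the distance to the solution of the perturbed problem shrinks by a factor $\varepsilon$ within $O(\Lambda\delta^{-1}\log(1/\varepsilon))$ iterations. Here $\Lambda$ depends only on the ratios of the Gaussian widths of the domains to the noise level. We assume no smoothness, strong convexity or polyhedrality, and no condition number appears. We also bound the expected number of iterations, and we treat unbounded domains in terms of the distance to a solution. For box domains of width at least the noise level, diagonal preconditioners and small $\delta$, the rate is optimal up to a constant factor.

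## 1. Introduction

Let $X=\mathbb R^n$ and $Y=\mathbb R^m$, let $K:X\to Y$ be linear, and let $G$ and $F^*$ be proper closed convex functions. We consider the saddle-point problems

$$\min_{x\in X}\max_{y\in Y}\ L_{c,b}(x,y):=\langle Kx,y\rangle+G(x)-F^*(y)-\langle c,x\rangle+\langle b,y\rangle , \tag{1}$$

and call $(c,b)$ the *tilt*. In a linear program, it changes the cost vector and the right-hand side. For symmetric positive definite matrices $\mathrm T$ and $\Sigma$, the algorithm of Pock and Chambolle [5, 14] reads

$$\begin{cases}x^{k+1}=(I+\mathrm T\partial G)^{-1}\big(x^k-\mathrm T(K^Ty^k-c)\big)\\ y^{k+1}=(I+\Sigma\partial F^*)^{-1}\big(y^k+\Sigma(K(x^{k+1}+\theta(x^{k+1}-x^k))+b)\big).\end{cases} \tag{2}$$

Theorem 1 of [14] states that the iterates converge to a saddle point, provided that one exists, $\theta=1$ and $\|\Sigma^{1/2}K\mathrm T^{1/2}\|^2<1$. The constant $1$ was later raised to $4/3$, see [10, 11]. Banert, Upadhyaya and Giselsson [4] obtained convergence under

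$$\theta>\tfrac12,\qquad \|\Sigma^{1/2}K\mathrm T^{1/2}\|^2\le s<\frac4{1+2\theta}, \tag{3}$$

and showed that the upper bound is tight. They use scalar steps, and a change of variables gives (3). Upadhyaya [18] proved convergence for $0<\theta\le1/2$ under a smaller bound.

None of these general theorems can give a linear rate, as $K=0$ and $G(x)=x^4$ already show. Linear rates are known under further assumptions, such as strong convexity [5], an error bound [7], or regularity of the solution of a semidefinite program [8]. For linear programs they are governed by Hoffman-type constants [3], which can be arbitrarily bad in a fixed dimension.

Two lines of work suggest that slow instances are rare. The first is qualitative. Monotone operators are differentiable almost everywhere [13]. Together with Theorem 2 of [15], this gives eventual linear convergence for almost every solvable tilt in the setting of [14], with no information on the rate or on when it sets in. See [6] for related generic properties of convex functions. The second line is quantitative, in the spirit of smoothed analysis [17]. Anagnostides and Sandholm [2] proved polynomial bounds for gradient methods on matrix games with a randomly perturbed payoff matrix. Xiong [20] proved polynomial bounds for a restarted version of (2) on random linear programs. Both results concern polyhedral problems with a random matrix.

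In this work $K$, $G$ and $F^*$ are arbitrary and fixed, and only the tilt is random. Write $z=(x,y)$ and $\|z\|^2=\langle\mathrm T^{-1}x,x\rangle+\langle\Sigma^{-1}y,y\rangle$. Let

$$c=\nu\,\mathrm T^{-1/2}\xi,\qquad b=\nu\,\Sigma^{-1/2}\zeta, \tag{4}$$

where $\xi,\zeta$ are independent standard Gaussian vectors and $\nu>0$ is the noise level. For nonempty compact convex sets $\mathcal X\subset X$ and $\mathcal Y\subset Y$, put

$$\alpha=\frac1\nu\,\mathbb E\max_{x\in\mathcal X}\langle\xi,\mathrm T^{-1/2}x\rangle,\qquad \beta=\frac1\nu\,\mathbb E\max_{y\in\mathcal Y}\langle\zeta,\Sigma^{-1/2}y\rangle,\qquad \Lambda=(1+\alpha)(1+\beta). \tag{5}$$

Thus $\alpha$ and $\beta$ are Gaussian widths in the preconditioned norm, divided by $\nu$. Our main result, Theorem 1, holds in the whole range (3). With probability at least $1-\delta$, every run that stays in $\mathcal X\times\mathcal Y$ converges to a saddle point $z^*$ of (1), and

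$$\|z^k-z^*\|\le C\exp\Big(-\frac{\delta k}{C\Lambda}\Big)\|z^0-z^*\|\qquad\text{for all }k,$$

where $C$ depends only on $\theta$ and $s$. We are not aware of an earlier quantitative bound of this kind for general convex problems. The result concerns the tilted problem, and it requires both $c$ and $b$ to be random. It gives no rate for one prescribed tilt, and we do not treat $\theta\le1/2$.

Section 1.1 fixes the notation. In Section 2 we prove an error bound for random tilts, and deduce Theorem 1 and a bound on the expected number of iterations. Section 2.4 gives a matching lower bound for the rate. Section 3 evaluates $\Lambda$ on some standard problems, and Section 4 concludes.

### 1.1. Preliminaries

The substitution $x=\mathrm T^{1/2}\hat x$, $y=\Sigma^{1/2}\hat y$ turns (2) into the same iteration with identity preconditioners and operator $\Sigma^{1/2}K\mathrm T^{1/2}$. It preserves $\alpha$ and $\beta$. In all lemmas and proofs we therefore take

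$$\mathrm T=I,\qquad\Sigma=I,\qquad c=\nu\xi,\qquad b=\nu\zeta .$$

The letter $C$ denotes constants that depend only on $\theta$ and $s$ and may change from line to line. Saddle points of (1) are the zeros of the monotone operator

$$A_{c,b}(x,y)=\big(\partial G(x)+K^Ty-c\big)\times\big(\partial F^*(y)-Kx-b\big).$$

Exchanging $(x,G,c,K,\alpha)$ with $(y,F^*,b,-K^T,\beta)$ preserves the form of (1). We refer to this as symmetry.

Suppose that

$$\operatorname{dom}G\subset\mathcal X,\qquad\operatorname{dom}F^*\subset\mathcal Y. \tag{6}$$

By the minimax theorem, (1) then has a saddle point $z^*=(x^*,y^*)$ for every tilt. The saddle value $\Phi(c,b)$ is continuous, concave in $c$ and convex in $b$. Moreover $y^*\in\partial_b\Phi\subset\mathcal Y$ and $x^*\in\partial_c(-\Phi)\subset\mathcal X$. Hence, outside a null set of tilts, $z^*$ is unique and is a Borel function of $(c,b)$.

We use the following fact on convex hulls [16, Corollary 3.47]. Let $q$ be proper and lower semicontinuous with bounded domain. Then its convex hull $\bar q$ is proper and closed, and every $x\in\operatorname{dom}\bar q$ is a finite convex combination $\sum\lambda_ix_i$ with $\bar q(x)=\sum\lambda_iq(x_i)$.

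## 2. The algorithm on tilted problems

### 2.1. An error bound for random tilts

We begin with a single convex function $f$. For $t>0$, call $c$ *$t$-stable for $f$* if there is $\hat x\in\operatorname{dom}f$ such that

$$f(x)-\langle c,x\rangle\ge f(\hat x)-\langle c,\hat x\rangle+\frac1{2t}\|x-\hat x\|^2\qquad\text{for all }x .$$

The next proof combines a convex envelope of Lasry–Lions type [9] with the Gaussian integration by parts that is used for perturbed-leader methods [1].

**Lemma 1.** *Let $f$ be proper, closed and convex with $\operatorname{dom}f\subset\mathcal X$. Then $\mathbb P(c\text{ is not $t$-stable for }f)\le\alpha/t$.*

*Proof.* Let $q=f-\|\cdot\|^2/(2t)$ and $f_t=\bar q+\|\cdot\|^2/(2t)$. The function $f_t$ is closed and $(1/t)$-strongly convex, its domain lies in $\mathcal X$, and $f_t\le f$. Its conjugate $\Psi$ is therefore convex with a $t$-Lipschitz gradient taking values in $\mathcal X$. The point $\hat x=\nabla\Psi(c)$ minimizes $f_t-\langle c,\cdot\rangle$.

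If $\bar q(\hat x)=q(\hat x)$, then $f_t(\hat x)=f(\hat x)$. In this case $f\ge f_t$ and strong convexity show that $c$ is $t$-stable.

Otherwise, write $\hat x=\sum\lambda_ix_i$ with $\lambda_i>0$, $\bar q(\hat x)=\sum\lambda_iq(x_i)$ and $v:=x_1-\hat x\ne0$. The vector $p=c-\hat x/t$ belongs to $\partial\bar q(\hat x)$, so

$$q(x_i)\ge\bar q(x_i)\ge\bar q(\hat x)+\langle p,x_i-\hat x\rangle .$$

Averaging with the weights $\lambda_i$ shows that these are all equalities. Hence $p\in\partial\bar q(\hat x+rv)$ for $r\in[0,1]$, which means that

$$\nabla\Psi(c+rv/t)=\hat x+rv .$$

If $\nabla\Psi$ is differentiable at $c$, then $\nabla^2\Psi(c)$ has the eigenvalue $t$. As it is positive semidefinite, its trace is at least $t$. By Rademacher's theorem and integration by parts,

$$t\,\mathbb P(c\text{ is not $t$-stable})\le\mathbb E\operatorname{tr}\nabla^2\Psi(c)=\frac1\nu\,\mathbb E\langle\nabla\Psi(\nu\xi),\xi\rangle\le\alpha .\qquad\square$$

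We want to apply Lemma 1 to an augmented Lagrangian centered at $y^*$. The difficulty is that $y^*$ depends on $c$, so this function is not independent of the tilt. However, it depends on $b$ and $y^*$ only through a combination $b+\mu y^*$. The next lemma allows us to treat this combination as a constant.

**Lemma 2.** *Assume (6). For $\mu>0$ and every Borel function $\varphi:X\times Y\to[0,\infty]$,*

$$\mathbb E\,\varphi(c,\,b+\mu y^*)\le e^{\mu\beta}\sup_{b'\in Y}\mathbb E\,\varphi(c,b').$$

*Proof.* Fix $c$, and let $\gamma$ be the density of $b$. The resolvent $P=(I+\mu\,\partial_b\Phi(c,\cdot))^{-1}$ is nonexpansive. It satisfies $P(b+\mu y^*)=b$, and $b'-P(b')\in\mu\mathcal Y$ for all $b'$. Since $|\det DP|\le1$ almost everywhere, the area formula gives, for every Borel set $E$,

$$\mathbb P(b+\mu y^*\in E\mid c)\le\int_{P(E)}\gamma\le\int_E\gamma(P(b'))\,db'\le\int_E\gamma_\mu(b')\,db',$$

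where

$$\gamma_\mu(b')=\max_{y\in\mathcal Y}\gamma(b'-\mu y)=(2\pi\nu^2)^{-m/2}\exp\Big(-\frac{\operatorname{dist}(b',\mu\mathcal Y)^2}{2\nu^2}\Big).$$

The function $\gamma_\mu$ does not depend on $c$. By Tonelli's theorem, it remains to show that $M(\mu):=\int\gamma_\mu\le e^{\mu\beta}$. This is McMullen's bound for the Wills functional [12, 19], and we recall a short proof.

The function $\operatorname{dist}(b',\mu\mathcal Y)^2$ is jointly convex in $b'$ and $\mu\ge0$. By Prékopa's theorem, $\log M$ is concave. Also $M(0)=1$, and $\gamma(b'-\mu y)\le\gamma(b')e^{\mu\langle b',y\rangle/\nu^2}$ gives

$$M(\mu)\le\mathbb E\exp\Big(\frac\mu\nu\max_{y\in\mathcal Y}\langle\zeta,y\rangle\Big)=1+\mu\beta+o(\mu)\qquad(\mu\to0).$$

Concavity yields $\log M(\mu)\le\mu\beta$ for all $\mu>0$. $\square$

From now on let $\mu=1/(1+\beta)$, so that $e^{\mu\beta}\le e$. Under (6), define

$$f_{b'}(x)=G(x)+\max_y\Big\{\langle Kx+b',y\rangle-F^*(y)-\frac\mu2\|y\|^2\Big\},$$

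$$Q(x)=\max_y\Big\{L_{c,b}(x,y)-\frac\mu2\|y-y^*\|^2\Big\}-L_{c,b}(z^*).$$

The maximum in $f_{b'}$ is a finite convex function of $Kx+b'$, so $f_{b'}$ satisfies the assumptions of Lemma 1. The function $Q$ is the primal part of the smoothed gap, whose quadratic growth is the hypothesis used by Fercoq [7]. We have $Q\ge0$ and $Q(x^*)=0$ by the saddle inequalities. Expanding the square shows that

$$Q=f_{b+\mu y^*}-\langle c,\cdot\rangle-\min\big(f_{b+\mu y^*}-\langle c,\cdot\rangle\big). \tag{7}$$

**Lemma 3.** *Assume (6). For every $z=(x,y)$ and $h\in A_{c,b}(z)$,*

$$Q(x)\le(1+\beta)\Big(\langle h,z-z^*\rangle+\tfrac12\|h\|^2\Big). \tag{8}$$

*For $0<\delta<1$, with probability at least $1-\delta$, all such pairs $(z,h)$ satisfy*

$$\|z-z^*\|^2\le\frac{8e\Lambda}\delta\Big(\langle h,z-z^*\rangle+\tfrac12\|h\|^2\Big). \tag{9}$$

*Proof.* Write $h=(h_x,h_y)$ and $L=L_{c,b}$. For every $y'$, the subgradient inequalities give

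$$L(x,y')\le L(x,y)+\langle h_y,y-y'\rangle,\qquad L(x,y)\le L(x^*,y)+\langle h_x,x-x^*\rangle .$$

Since $L(x^*,y)\le L(z^*)$, we obtain

$$Q(x)\le\langle h,z-z^*\rangle+\max_{y'}\Big\{\langle h_y,y^*-y'\rangle-\frac\mu2\|y'-y^*\|^2\Big\}=\langle h,z-z^*\rangle+\frac{\|h_y\|^2}{2\mu}.$$

This proves (8), because $\langle h,z-z^*\rangle\ge0$ by monotonicity.

Put $t=2e(1+\alpha)/\delta$, and let $B$ be the set of pairs $(c,b')$ such that $c$ is not $t$-stable for $f_{b'}$. Its complement is closed, because $\mathcal X$ is compact, $G$ is lower semicontinuous, and the maximum in $f_{b'}(x)$ is continuous in $(x,b')$. Lemmas 1 and 2 give

$$\mathbb P\big((c,b+\mu y^*)\in B\big)\le e\alpha/t\le\delta/2 .$$

Outside this event, (7) implies $Q(x)\ge\|x-x^*\|^2/(2t)$ for all $x$. Together with (8), this gives

$$\|x-x^*\|^2\le\frac{4e\Lambda}\delta\Big(\langle h,z-z^*\rangle+\tfrac12\|h\|^2\Big).$$

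By symmetry, the same bound holds for $\|y-y^*\|^2$ outside another event of probability at most $\delta/2$. Adding the two bounds proves (9). $\square$

### 2.2. Linear convergence of the algorithm

Write $\Delta x^k=x^k-x^{k-1}$, and similarly for $y$ and $z$. The optimality conditions of (2) give, for $k\ge1$,

$$h^k:=\big(K^T\Delta y^k-\Delta x^k,\ \theta K\Delta x^k-\Delta y^k\big)\in A_{c,b}(z^k),\qquad\|h^k\|\le C\|\Delta z^k\|. \tag{10}$$

The following lemma is a slight modification of the Lyapunov inequality of [4]. We include the proof because we need the term $\langle h^k,z^k-z^*\rangle$ in the decrease.

**Lemma 4.** *Assume (3), let $z^*$ be a saddle point of (1), and put*

$$D_k=\langle h^k,z^k-z^*\rangle+\|\Delta z^k\|^2 .$$

*There is a nonnegative nonincreasing sequence $(W_k)_{k\ge1}$ with $W_1\le C\|z^0-z^*\|^2$ and*

$$D_k\le C(W_k-W_{k+1}),\qquad \|z^k-z^*\|^2\le CW_k,\qquad W_k\le C\big(\|z^k-z^*\|^2+D_k\big). \tag{11}$$

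*Proof.* Translate $z^*$ to the origin and absorb the linear terms into $G$ and $F^*$. We may then assume $c=0$, $b=0$, $G\ge G(0)=0$ and $F^*\ge F^*(0)=0$. We have

$$g^k:=-\Delta x^k-K^Ty^{k-1}\in\partial G(x^k),\qquad p^k:=-\Delta y^k+K(x^k+\theta\Delta x^k)\in\partial F^*(y^k).$$

Moreover $\langle h^k,z^k\rangle=\langle g^k,x^k\rangle+\langle p^k,y^k\rangle$, where $\langle g^k,x^k\rangle\ge G(x^k)\ge0$ and $\langle p^k,y^k\rangle\ge0$. Define

$$V_k=\tfrac12\|x^k\|^2+\tfrac12\|y^{k-1}+\theta K\Delta x^k\|^2+\tfrac\theta2\|\Delta x^k\|^2-\tfrac{4\theta^2+1}{16}\|K\Delta x^k\|^2,$$

$$S_k=\langle g^{k+1},x^{k+1}\rangle+\big\langle(\theta-\tfrac12)g^{k+1}-\tfrac12g^k,\Delta x^{k+1}\big\rangle+\langle p^k,y^k\rangle .$$

Condition (3) implies $(4\theta^2+1)s<8\theta$. Hence $V_k$ is comparable to $\|x^k\|^2+\|y^{k-1}\|^2+\|\Delta x^k\|^2$.

Put $u=\Delta x^k$ and $v=\Delta x^{k+1}$. Substituting $g^k$, $g^{k+1}$ and $p^k$ gives

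$$\begin{aligned}S_k={}&-\langle v,x^{k+1}\rangle-\langle\Delta y^k,y^k\rangle-\theta\langle y^k,K(v-u)\rangle\\&-(\theta-\tfrac12)\|v\|^2+\tfrac12\langle u,v\rangle-\tfrac12\langle\Delta y^k,Kv\rangle .\end{aligned}$$

The first three terms cancel against terms of $V_{k+1}-V_k$. Completing squares leaves

$$\begin{aligned}V_{k+1}-V_k+S_k={}&-\tfrac12\big\|\Delta y^k+K(\tfrac12v-\theta u)\big\|^2\\&-\tfrac{2\theta-1}8\Big(\|u+v\|^2-\tfrac{2\theta-1}4\|K(u+v)\|^2\Big)\\&-\tfrac{2\theta+1}8\Big(\|u-v\|^2-\tfrac{2\theta+1}4\|K(u-v)\|^2\Big).\end{aligned}$$

By (3), the right-hand side is at most $-\|\Delta z^k\|^2/C$. On the other hand, convexity of $G$ gives

$$S_k\ge\langle g^{k+1},x^{k+1}\rangle+(\theta-1)\big(G(x^{k+1})-G(x^k)\big)+\langle p^k,y^k\rangle .$$

Therefore $W_k:=V_k+\langle g^k,x^k\rangle+(\theta-1)G(x^k)$ satisfies

$$W_k-W_{k+1}\ge\langle h^k,z^k\rangle+\|\Delta z^k\|^2/C .$$

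We also have $0\le W_k-V_k\le\max(1,\theta)\langle g^k,x^k\rangle$. This gives the last inequality in (11), and also $\|z^k\|^2\le C(V_k+V_{k+1})\le CW_k$. Finally, $(I+\partial G)^{-1}$ is nonexpansive and fixes $0$. Thus $\|x^1\|+\|g^1\|\le C\|z^0\|$, which bounds $W_1$. $\square$

**Theorem 1.** *Let $G,F^*$ be proper closed convex functions, let $\mathrm T,\Sigma$ be symmetric positive definite, and assume (3). Let $\mathcal X,\mathcal Y$ be nonempty compact convex sets, let $0<\delta<1$, and draw the tilt according to (4). With probability at least $1-\delta$, the following holds.*

*Every sequence generated by (2) with $z^k\in\mathcal X\times\mathcal Y$ for $k\ge1$ converges to a saddle point $z^*$ of (1), and*

$$\|z^k-z^*\|\le C\exp\Big(-\frac{\delta k}{C\Lambda}\Big)\|z^0-z^*\|\qquad(k\ge0), \tag{12}$$

*where $\Lambda$ is given by (5) and $C$ depends only on $\theta$ and $s$. In particular, under (6), this holds for every starting point.*

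*Proof.* Assume first (6), and take a tilt for which (9) holds. By (10) and (11),

$$W_k\le C\big(\|z^k-z^*\|^2+D_k\big)\le\frac{C\Lambda}\delta D_k\le\frac{C\Lambda}\delta(W_k-W_{k+1}).$$

Hence $W_{k+1}\le(1-\delta/(C\Lambda))W_k$. The remaining bounds of Lemma 4 give (12).

In general, add the indicator functions of $\mathcal X$ and $\mathcal Y$ to $G$ and $F^*$. If one of the new functions is improper, no sequence stays in $\mathcal X\times\mathcal Y$ and there is nothing to prove. Otherwise the restricted problem satisfies (6). A sequence that stays in $\mathcal X\times\mathcal Y$ is also a run of (2) on the restricted problem, so it satisfies (12). Its limit is a fixed point of the original, continuous iteration map, and hence a saddle point of (1). $\square$

**Corollary 1.** *Assume (3) and (4), with no restriction on the domains. Fix $z^0$, $R>0$ and $0<\delta<1$, and put*

$$\Lambda_R=(1+R\sqrt n/\nu)(1+R\sqrt m/\nu).$$

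*With probability at least $1-\delta$, either (1) has no saddle point within distance $R$ of $z^0$, or the iterates converge to a saddle point $z^*$ with*

$$\|z^k-z^*\|\le CR\exp\Big(-\frac{\delta k}{C\Lambda_R}\Big)\qquad(k\ge0).$$

*Proof.* If there is a saddle point within distance $R$, Lemma 4 gives $\|z^k-z^0\|\le C_0R$ for all $k$, where $C_0$ depends only on $\theta$ and $s$. Apply Theorem 1 to the balls of radius $C_0R$ around $x^0$ and $y^0$. For these, $\alpha\le C_0R\sqrt n/\nu$ and $\beta\le C_0R\sqrt m/\nu$. $\square$

**Remark 1.** Apply Theorem 1 to balls of integer radius and $\delta=1/2,1/3,\dots$. This shows that for Lebesgue-almost every tilt for which (1) is solvable, all runs converge linearly, in the whole range (3).

**Remark 2.** Under (6), the tilts for which (9) holds form a closed set, and any fixed tilt can be absorbed into $G$ and $F^*$. By conditioning, Theorem 1 therefore remains true if an independent random vector is added to (4). This covers every Gaussian tilt whose covariance is at least $\nu^2\operatorname{diag}(\mathrm T^{-1},\Sigma^{-1})$.

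### 2.3. The expected number of iterations

The iteration count in Theorem 1 is proportional to $1/\delta$, which is not integrable at $0$. To obtain a bound in expectation, we estimate the growth of $Q$ at each scale separately.

Let $R\ge\operatorname{diam}\mathcal X$ and $0<\varepsilon\le R/2$, and put $\ell_j=2^{-j}R$. For $f$ as in Lemma 1, define

$$\omega(r)=\max_{\|u\|=r}\big\{f^*(c+u)+f^*(c-u)-2f^*(c)\big\},\qquad J(f,c)=8\int_{2\varepsilon^2/R}^\infty\frac{\omega(r)}{r^3}\,dr .$$

**Lemma 5.** *Let $\hat x$ minimize $f_c:=f-\langle c,\cdot\rangle$, and let $d_j=\inf\{f_c(x)-f_c(\hat x):\|x-\hat x\|\ge\ell_j\}$, with $\inf\emptyset=\infty$. Then*

$$\sum_{j\ge0}\frac{\ell_j^2}{d_j+\varepsilon^2}\le J(f,c),\qquad\mathbb E\,J(f,c)\le8+8\pi\alpha\log\frac R\varepsilon .$$

*Proof.* For all $x$ and $u$,

$$f^*(c+u)+f^*(c-u)-2f^*(c)\ge\langle u,x-\hat x\rangle-\big(f_c(x)-f_c(\hat x)\big).$$

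Hence $\omega(r)\ge r\ell_j-d_j$. Put $r_j=2(d_j+\varepsilon^2)/\ell_j\ge2\varepsilon^2/R$. If $r\ge r_j$, then $\ell_j\le2\omega(r)/r$. Since the $\ell_j$ are dyadic, $\sum_{j:\,r_j\le r}\ell_j\le4\omega(r)/r$. Consequently

$$\sum_j\frac{\ell_j^2}{d_j+\varepsilon^2}=2\sum_j\ell_j\int_{r_j}^\infty\frac{dr}{r^2}\le J(f,c).$$

For the second claim, let $H(u)=f^*(c+u)+f^*(c-u)-2f^*(c)$, an even convex function. Let $\xi'$ be an independent copy of $\xi$ and put $\rho=r\sqrt{\pi/2}$. If $\|u\|=r$, the mean of $\rho\xi'$ conditional on $\langle\xi',u\rangle>0$ is $u$. Jensen's inequality and evenness give $H(u)\le\mathbb E_{\xi'}H(\rho\xi')$.

Put $\nu'=(\nu^2+\rho^2)^{1/2}$. The subgradients of $f^*$ lie in $\mathcal X$, so

$$\mathbb E\,\omega(r)\le2\,\mathbb E\big[f^*(\nu'\xi)-f^*(\nu\xi)\big]\le2(\nu'-\nu)\nu\alpha\le\frac\pi2\alpha r^2 .$$

For the same reason $\omega(r)\le rR$. Use the first bound for $r\le R$ and the second for $r>R$. $\square$

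**Theorem 2.** *Assume (3), (4) and (6). Fix $z^0\in\mathcal X\times\mathcal Y$, let $R$ be the diameter of $\mathcal X\times\mathcal Y$, and let $0<\varepsilon\le R/2$. The number $N_\varepsilon$ of indices $k\ge1$ with $\|z^k-z^{k-1}\|>\varepsilon$ satisfies*

$$\mathbb E\,N_\varepsilon\le C\Lambda\log(R/\varepsilon).$$

By (10), the optimality residual is at most $C\varepsilon$ at all other iterations.

*Proof.* Every counted index has $D_k>\varepsilon^2$, and hence $\varepsilon^2/C\le W_k\le CR^2$. We divide these indices into three classes.

The first class consists of those with $D_k\ge\|z^k-z^*\|^2$. For them, (11) gives $W_{k+1}\le(1-1/C)W_k$. Since $W$ is nonincreasing, there are at most $C\log(R/\varepsilon)$ of them.

The second class consists of those with $D_k<\|z^k-z^*\|^2$ and $\|x^k-x^*\|\ge\|y^k-y^*\|$. Fix $j\ge0$, and consider the indices of this class with $\ell_j\le\|x^k-x^*\|<2\ell_j$. They have $W_k\le C\ell_j^2$. Telescoping from the first of them shows that their values $D_k$ sum to at most $C\ell_j^2$.

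Define $d_j$ using $f=f_{b+\mu y^*}$ and $\hat x=x^*$. By (7), (8) and (10), each of these indices satisfies

$$d_j+\varepsilon^2\le Q(x^k)+D_k\le C(1+\beta)D_k .$$

Their number is therefore at most $C(1+\beta)\ell_j^2/(d_j+\varepsilon^2)$. By Lemma 5, the second class has at most $C(1+\beta)J(f_{b+\mu y^*},c)$ elements.

The function $f_{b'}^*(c)$ is continuous in $(c,b')$, so $J(f_{b'},c)$ is Borel. Lemmas 2 and 5 bound the expected size of the second class by

$$C(1+\beta)\,e\,\big(8+8\pi\alpha\log(R/\varepsilon)\big)\le C\Lambda\log(R/\varepsilon).$$

The third class consists of the remaining indices and is bounded in the same way by symmetry. $\square$

**Remark 3.** The logarithm cannot be removed. Take $\mathrm T=1$, $K=0$ and $x^0=0$, and let $G$ and $F^*$ be the indicator functions of $[-1,1]$ and $\{0\}$. The algorithm takes $\lfloor1/|c|\rfloor$ steps of length $|c|$. Hence $\mathbb E N_\varepsilon\ge(\alpha+o(1))\log(1/\varepsilon)$ as $\varepsilon\to0$.

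### 2.4. A remark on the optimality of the rate

If $\alpha,\beta\ge1$, then $\Lambda\le4\alpha\beta$. In this regime, the next result shows that the exponent in (12) is optimal up to a factor depending only on $\theta$ and $s$, in every dimension.

**Theorem 3.** *Fix $\theta>1/2$, $0<s<4/(1+2\theta)$, $\nu>0$, and diagonal preconditioners $\mathrm T,\Sigma$. Let $G,F^*$ be the indicator functions of boxes $\mathcal X,\mathcal Y$ that are centered at the origin and have nonempty interior. For every sufficiently small $\delta>0$ there is an operator $K$ satisfying (3) with the following property. With probability greater than $\delta$, some run of (2) converges to a saddle point $z^*$ and*

$$\lim_{k\to\infty}\|z^k-z^*\|^{1/k}\ge\exp\Big(-\frac{2\theta\delta}{\alpha\beta}\Big).$$

*Proof.* After normalization, $\mathcal X=\prod_j[-p_j,p_j]$ and $\mathcal Y=\prod_i[-q_i,q_i]$. Put $\bar p=\sum p_j$ and $\bar q=\sum q_i$. Then $\alpha\beta=2\bar p\bar q/(\pi\nu^2)$. Let every entry of $K$ be $\kappa=(2\delta/(\alpha\beta))^{1/2}$. Condition (3) holds for small $\delta$.

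For a pair $(i,j)$, define a point $z^*$ by

$$x_l^*=p_l\operatorname{sign}c_l\ \ (l\ne j),\qquad y_l^*=q_l\operatorname{sign}b_l\ \ (l\ne i),\qquad \kappa\sum_ly_l^*=c_j,\qquad\kappa\sum_lx_l^*=-b_i .$$

Let $E_{ij}$ be the event that

$$|c_l|>\kappa\bar q\ \ (l\ne j),\qquad|b_l|>\kappa\bar p\ \ (l\ne i),\qquad|x_j^*|<p_j,\qquad|y_i^*|<q_i .$$

On this event, $z^*$ satisfies the optimality conditions of (1).

Given the other coordinates of the tilt, the last two conditions restrict $(c_j,b_i)$ to a rectangle of area $4\kappa^2p_jq_i$ inside $[-\kappa\bar q,\kappa\bar q]\times[-\kappa\bar p,\kappa\bar p]$. In particular, the events $E_{ij}$ are disjoint. As $\delta\to0$, the probability of their union is

$$(1+o(1))\sum_{i,j}\frac{4\kappa^2p_jq_i}{2\pi\nu^2}=(1+o(1))\,\kappa^2\alpha\beta=(2+o(1))\,\delta .$$

On $E_{ij}$, start from a small nonzero perturbation of $z^*$ in the coordinates $x_j$ and $y_i$. As long as the iterates are close to $z^*$, the strict inequalities keep all other coordinates at their bounds. The error in $(x_j,y_i)$ is then multiplied at each step by

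$$\begin{pmatrix}1&-\kappa\\ \kappa&1-(1+\theta)\kappa^2\end{pmatrix}.$$

For small $\kappa$, this matrix has two nonreal eigenvalues of modulus $(1-\theta\kappa^2)^{1/2}\in[e^{-\theta\kappa^2},1)$. Its powers are bounded, so a sufficiently small perturbation stays close to $z^*$ forever and decays at exactly this rate. $\square$

## 3. Examples

Suppose that $K$ has no zero row or column. The diagonal preconditioners

$$\tau_j=\frac1{\sum_i|K_{ij}|},\qquad\sigma_i=\frac1{\sum_j|K_{ij}|} \tag{13}$$

satisfy $\|\Sigma^{1/2}K\mathrm T^{1/2}\|\le1$ by [14, Lemma 2]. With $\theta=1$ we can take $s=1$ in (3), so all constants in Section 2 are absolute.

### 3.1. Linear and conic programming

Consider the minimization of $\langle c_0-c,x\rangle$ subject to $Kx=b_0-b$ and $x\ge0$. By Corollary 1, outside an event of probability $\delta$, a primal-dual solution within distance $R$ of $z^0$ guarantees accuracy $\varepsilon\le R/2$ after

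$$O\Big(\frac1\delta\Big(1+\frac{R\sqrt n}\nu\Big)\Big(1+\frac{R\sqrt m}\nu\Big)\log\frac R\varepsilon\Big)$$

iterations. No Hoffman constant appears. The same bound holds if the orthant is replaced by any closed convex cone, for instance the semidefinite cone.

### 3.2. Box constraints

Let $\mathcal X=[0,1]^n$ and $\mathcal Y=[-1,1]^m$, as in the graph cut formulation of [14]. Here $c$ perturbs the unary weights, and $b$ adds an offset inside each absolute difference. With (13) and $S=\sum_{i,j}|K_{ij}|$, the Cauchy–Schwarz inequality gives

$$\alpha=\frac{\sum_j\tau_j^{-1/2}}{\nu\sqrt{2\pi}}\le\frac{\sqrt{nS}}\nu,\qquad\beta=\sqrt{\frac2\pi}\,\frac{\sum_i\sigma_i^{-1/2}}\nu\le\frac{\sqrt{mS}}\nu .$$

Theorems 1 and 2 thus give bounds that can be read off from the row and column sums of $K$.

### 3.3. Matrix games

Let $\mathcal X$ and $\mathcal Y$ be unit simplices, and take $\theta=1$ and $\mathrm T=\|K\|^{-1}I$, $\Sigma=\|K\|^{-1}I$. If the entries of $c$ and $b$ are independent centered Gaussians with standard deviation $\eta$, then

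$$\Lambda\le\Big(1+\frac{\|K\|\sqrt{2\log n}}\eta\Big)\Big(1+\frac{\|K\|\sqrt{2\log m}}\eta\Big).$$

For fixed $\|K\|/\eta$, the dimensions enter only through their logarithms. This perturbation model differs from the entrywise model of [2].

## 4. Conclusion

We have strengthened the convergence theorem of [14] to a global linear rate for all but a $\delta$-fraction of Gaussian tilts, in the step size range (3). The convex functions and the linear operator are arbitrary. The rate is determined by the Gaussian widths of two sets containing the iterates, and for boxes it is optimal in the sense of Theorem 3.

The error bound (9) does not involve the iteration, so it can be used for other primal-dual methods. We leave open which quantitative bounds survive when only one of the two linear terms is random.
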